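# The Worst-Case Price of Using a Kullback–Leibler Estimator as a Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning for language models is often regularized by adding an unbiased estimate of the Kullback–Leibler (KL) divergence to the loss and differentiating it. The resulting gradient is known to be biased. We determine how far this can move the trained model from the Pareto frontier of reward vs. KL, and which estimators move it least. We consider unbiased single-sample estimators that see the next-token distributions along the sampled string, rewards in $[0,1]$, strings of bounded length, and stationary points of the expected update for a tabular policy.

We first show that a stationary policy is the regularized optimum tilted by the exponential of the estimator. We then ask how much KL training must spend, on the worst task and with the best coefficient, to come within $\varepsilon$ of the best reward available at KL $K$. For fixed $\varepsilon<1/2$ and $K\to\infty$, this price is infinite for the widely used k3 estimator and $\exp((1+o(1))K/\varepsilon)$ for the Rao–Blackwellized estimator. Among estimators to which every token contributes a non-negative amount, the optimal price is $(1-o(1))K^2/(32\varepsilon^2)$, and a new estimator attains it. Among all non-negative estimators, the price is at least $(1-o(1))K/(4\varepsilon)$, and a second new estimator achieves $K/\varepsilon$. The upper bounds are independent of length and vocabulary size, and neither new estimator needs extra forward passes.

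## 1 Introduction

The KL divergence is the usual measure of how far fine-tuning has moved a language model. In reinforcement learning from human feedback, it is subtracted from the reward to keep a policy $p$ near a reference model $q$ (Ouyang et al., 2022). Training methods are then compared by the reward they obtain for a given amount of KL.

The divergence is a sum over all strings, so it has to be estimated. Three properties are commonly asked of an estimator: unbiasedness, non-negativity and low variance. The Monte Carlo (MC) estimator has the first, and the k3 estimator of Schulman (2020) adds the second. Amini et al. (2025) propose a Rao–Blackwellized (RB) estimator, which sums exact next-token divergences along a sampled string. Its variance is usually smaller than that of MC, though not always (Re et al., 2026). Amini et al. also derive an unbiased RB gradient, and they report that models trained with it reach the empirical Pareto frontier more often. This raises a basic question: what do the properties of a KL estimator guarantee about the model trained with it?

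With an unbiased gradient, the estimator has no effect on the expected update. Much of current practice instead differentiates the estimate while holding the sampled string fixed. GRPO does this with k3 (Shao et al., 2024), and on-policy distillation does it with exact next-token divergences (Agarwal et al., 2024). Tang and Munos (2025), Shah et al. (2025) and Yao et al. (2026) identify the gradient terms that are lost and measure the effect experimentally. Tang and Munos also give the policy that k3 selects in a one-step problem. To our knowledge, earlier work neither bounds the resulting distance from the frontier nor optimizes it over estimators.

In this paper, we do both, for stationary points of the expected update with a tabular policy, bounded-length strings and rewards in $[0,1]$. Our starting point is an identity. If an unbiased estimator $\ell$ is used as a loss with coefficient $\beta$, then the stationary policies are the solutions of

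$$p(y)\;\propto\;q(y)\,\exp\big(r(y)/\beta+\ell(y)\big),$$

where $\ell$ is evaluated at $p$ itself. Thus the fluctuations of the estimator become a systematic error in the model, which no batch size removes.

We call the worst-case KL needed to come within $\varepsilon$ of the best reward available at KL $K$ the *price* of the estimator. For unbiased single-sample estimators, fixed $\varepsilon\in(0,1/2)$ and $K\to\infty$, we prove the following.

| Estimator used as a loss | Price | Result |
|---|---|---|
| k3, per token or per string | $\infty$ | Theorem 3 |
| Rao–Blackwellized | $\exp((1+o(1))K/\varepsilon)$ | Theorem 3 |
| Best with non-negative token contributions | $(1-o(1))K^2/(32\varepsilon^2)$ | Theorem 4 |
| Best non-negative | between $(1-o(1))K/(4\varepsilon)$ and $K/\varepsilon$ | Theorem 5 |

For comparison, the exact gradient has price at most $K$. Each lower bound comes from one task that defeats every coefficient $\beta$ and every estimator in the class. The last two rows show that a non-negative estimator can have linear price only if later tokens are allowed to lower its running estimate.

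## 2 Preliminaries

### 2.1 Language Models

Let $\Sigma$ be an alphabet with at least three symbols. A **string** is a finite sequence of symbols followed by EOS, which we count as a token. The **reference model** $q$ is a distribution over strings with finite support. A **policy** $p$ is any distribution with the same support. For a prefix $u$, let $p(u)$ be the probability that the string begins with $u$, and let $p(a\mid u)=p(ua)/p(u)$. We only consider prefixes of positive probability, and $\varnothing$ denotes the empty one. Unmarked expectations are over $Y\sim p$. Define

$$L(u)=\log\frac{p(u)}{q(u)},\qquad \kappa(u)=\mathrm{KL}\big(p(\cdot\mid u)\,\|\,q(\cdot\mid u)\big),\qquad \phi(x)=e^x-1-x.$$

The chain rule gives $\mathrm{KL}(p\|q)=\mathbb E[L(Y)]=\mathbb E\sum_n\kappa(Y_{<n})$. For any event $S$, the data-processing inequality gives

$$\mathrm{KL}(p\|q)\ \ge\ p(S)\log\frac1{q(S)}-\log 2.\tag{1}$$

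### 2.2 Unbiased KL Estimation

The **transcript** of a string consists of its tokens and the next-token distributions of $p$ and $q$ at each of its proper prefixes. An **estimator** is any real function $\ell(y)$ of the transcript such that $\mathbb E[\ell(Y)]=\mathrm{KL}(p\|q)$ for all $q$ and $p$. Unbiasedness is thus part of the definition. The standard examples are

$$\ell_{\rm MC}=L(y),\qquad \ell_{\rm CV}=\phi(-L(y)),\qquad \ell_{\rm k3}=\sum_n\phi\Big(\log\frac{q(y_n\mid y_{<n})}{p(y_n\mid y_{<n})}\Big),\qquad \ell_{\rm RB}=\sum_n\kappa(y_{<n}).$$

Here $\ell_{\rm CV}$ and $\ell_{\rm k3}$ apply Schulman's control variate per string and per token, respectively.

For an unfinished prefix $u$, the **running estimate** $\ell(u)$ is what the estimator would output if both models emitted EOS with probability one after $u$.

**Proposition 1.** *For every estimator, $Z(u):=L(u)-\ell(u)$ is a martingale under $p$ with $Z(\varnothing)=0$. Equivalently,*

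$$\ell(\varnothing)=0,\qquad \sum_a p(a\mid u)\,\ell(ua)=\ell(u)+\kappa(u).\tag{2}$$

*Conversely, every recursion along the transcript that satisfies (2) defines an estimator.*

*Proof.* See Appendix A. ∎

The converse is the familiar construction behind the potential estimators of Re et al. (2026). The first part says that there are no other estimators.

An estimator is **non-negative** if its output is never negative, in which case all its running estimates are non-negative. It is **monotone** if $\ell(ua)\ge\ell(u)$ always. Both $\ell_{\rm k3}$ and $\ell_{\rm RB}$ are monotone.

### 2.3 Training with an Estimator

A **task** is a reference model $q$ together with a reward $r$ on strings that takes values in $[0,1]$. Write $V(u)=\mathbb E[r(Y)\mid Y\text{ begins with }u]$ and $v=V(\varnothing)$. The Pareto frontier and the regularized optimum are

$$R(K)=\max_{\pi:\ \mathrm{KL}(\pi\|q)\le K}\mathbb E_\pi[r],\qquad J_\beta=\max_\pi\big\{\mathbb E_\pi[r]-\beta\,\mathrm{KL}(\pi\|q)\big\}=\beta\log\mathbb E_q[e^{r/\beta}].$$

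The second maximum is attained by $p^*_\beta\propto q\,e^{r/\beta}$. By definition,

$$J_\beta\ge R(K)-\beta K.\tag{3}$$

We use a tabular policy, with one logit for each prefix and token. Using $\ell$ as a loss with coefficient $\beta>0$ gives the expected update

$$\mathbb E\big[r\,\nabla\log p-\beta\,\nabla\ell\big]=\mathbb E\big[(r-\beta Z)\,\nabla\log p\big].\tag{4}$$

To obtain (4), differentiate $\mathbb E[\ell]=\mathrm{KL}(p\|q)$, which gives $\mathbb E[\nabla\ell]+\mathbb E[\ell\,\nabla\log p]=\mathbb E[L\,\nabla\log p]$ (cf. Shah et al., 2025). Where $\ell$ is not differentiable, the right side of (4) defines the update. A policy is **stationary** if the update vanishes.

**Definition.** The **price** $P_\ell(K,\varepsilon)$ is the infimum of all $C$ with the following property. For every task, there is a $\beta>0$ such that a stationary policy exists and every stationary policy satisfies

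$$v\ge R(K)-\varepsilon\qquad\text{and}\qquad \mathrm{KL}(p\|q)\le C.$$

**Remarks.** The exact gradient has the unique stationary policy $p^*_\beta$, and its price is at most $K$. Indeed, either some $p^*_\beta$ has KL exactly $K$ and hence reward $R(K)$, or all have smaller KL and their reward tends to $\max r$ as $\beta\to0$.

Our upper bounds use a coefficient that depends only on $K$ and $\varepsilon$, and they extend to a distribution over prompts by averaging. Our lower bounds hold for every $\beta$ and every stationary policy with enough reward. They therefore survive any scheme that only rescales $\beta$, such as dividing the reward by its population standard deviation.

## 3 What an Estimator Does to the Trained Model

**Theorem 2.** *Fix a task, an estimator $\ell$ and $\beta>0$. A policy $p$ is stationary if and only if $p\propto p^*_\beta\,e^{\ell}$. In that case, the following properties hold:*

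*(i) $Z(u)=(V(u)-v)/\beta$ for every prefix $u$;*

*(ii) $J_\beta-\big(v-\beta\,\mathrm{KL}(p\|q)\big)=\beta\log\mathbb E\big[e^{-(\ell-\mathbb E\ell)}\big]$;*

*(iii) if $\ell$ is non-negative, then $v\ge J_\beta$.*

*Proof.* The update is $\sum_y(r(y)-\beta Z(y))\nabla p(y)$. A tabular policy can move in every direction that preserves total mass. So the update vanishes exactly when $r-\beta Z$ is constant, that is, when $p\propto q\,e^{r/\beta+\ell}$.

Since $\mathbb E[Z]=0$, the constant is $v$. Conditioning on a prefix and using Proposition 1 gives (i). Next,

$$J_\beta=\beta\log\mathbb E\big[e^{r/\beta-L}\big]=v+\beta\log\mathbb E\big[e^{-\ell}\big].$$

This gives (iii), and it gives (ii) because $\mathbb E[\ell]=\mathrm{KL}(p\|q)$. ∎

**Remarks.** Theorem 2 explains what the usual requirements accomplish in training. Non-negativity secures the reward. Fluctuation determines the loss in the regularized objective, since the cumulant expansion of (ii) begins with $\frac\beta2\mathrm{Var}[\ell]$. However, the fluctuation is measured under the policy that the estimator itself selects, and that policy can be very poor.

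**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$.*

*(i) For $K\ge4$, the prices of $\ell_{\rm k3}$ and $\ell_{\rm CV}$ are infinite.*

*(ii) The price of $\ell_{\rm RB}$ is at most $\frac14e^{K/\varepsilon}$ for all $K>0$, and it equals $\exp((1+o(1))K/\varepsilon)$ as $K\to\infty$.*

*Proof.* See Appendix B. ∎

The two failures have different causes. Part (i) follows from the one-step formula in Grill et al. (2020) and Tang and Munos (2025): the policy moves mass to the best token, however unlikely it is under $q$.

The RB loss is exact on one-step tasks. On longer tasks it yields the Boltzmann fixed point $p(a\mid u)\propto q(a\mid u)e^{V(ua)/\beta}$ (McKelvey and Palfrey, 1998; Asadi and Littman, 2017). This policy enters a branch without regard to the KL it will spend there, much like the present-biased planners of Kleinberg and Oren (2014).

## 4 The Best Monotone Estimator

We now construct a monotone estimator whose price is quadratic. Let

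$$\psi(m)=\log\frac{e^{2m}-1}{2m}=m+\log\frac{\sinh m}{m},\qquad\psi(0)=0.$$

This is the cumulant generating function of the uniform distribution on $[0,2]$. It is a smooth bijection of $\mathbb R$ with positive derivative. At a prefix $u$, put

$$m_a=\psi^{-1}\Big(\log\frac{p(a\mid u)}{q(a\mid u)}-c\Big),\qquad\text{with } c\text{ the unique number such that }\sum_ap(a\mid u)\,m_a=0.$$

The **log-mean estimator** is defined by $\ell(\varnothing)=0$ and

$$\ell(ua)=\ell(u)+\log\frac{p(a\mid u)}{q(a\mid u)}-m_a.\tag{5}$$

It satisfies (2), and it is smooth in $p$ by the implicit function theorem. Its name reflects that $e^{\psi(m)}$ is the logarithmic mean of $1$ and $e^{2m}$.

**Theorem 4.**

*(i) The log-mean estimator is monotone. For every task and $\beta>0$, it has a stationary policy, and every stationary policy satisfies*

$$v=J_{\beta/2},\qquad \mathrm{KL}(p\|q)\le\frac{\mathrm{Var}[r]}{2\beta^2}.$$

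*Hence its price is at most $K^2/(32\varepsilon^2)$ for all $K,\varepsilon>0$.*

*(ii) Fix $\varepsilon\in(0,1/2)$. For each large $K$, there is a task with the following property. For every monotone estimator and every $\beta>0$, each stationary policy with $v\ge R(K)-\varepsilon$ has $\mathrm{KL}(p\|q)\ge(1-o(1))K^2/(32\varepsilon^2)$.*

*Proof of (i).* We proceed in three steps.

**(1) One token.** Let $\mathbb E_a$ denote expectation over $a\sim p(\cdot\mid u)$. By construction,

$$\frac{q(a\mid u)}{p(a\mid u)}=e^{-c}\,\frac{2m_a}{e^{2m_a}-1}=e^{-c}\,(m_a\coth m_a-m_a).$$

Taking $\mathbb E_a$ gives $e^c=\mathbb E_a[m_a\coth m_a]\ge1$. The increment in (5) equals $c+\log(\sinh m_a/m_a)$, which is therefore non-negative.

Comparing Taylor series shows that $m\coth m\le1+m^2/3$ and $\sinh m/m\le e^{m^2/6}$. The mean of the increment is $\kappa(u)$, so

$$\kappa(u)\le\tfrac13\mathbb E_a[m_a^2]+\tfrac16\mathbb E_a[m_a^2]=\tfrac12\mathbb E_a[m_a^2].$$

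We also have $\sum_aq(a\mid u)(e^{2m_a}-1)=2e^{-c}\,\mathbb E_a[m_a]=0$.

**(2) Whole strings.** The $m_a$ are the increments of $Z$. By step (1), $e^{2Z}$ is a martingale under $q$, so $\mathbb E_q[e^{2Z}]=1$. The increments of $Z$ are orthogonal under $p$, so the chain rule gives $\mathrm{KL}(p\|q)\le\frac12\mathbb E[Z^2]$.

At a stationary policy, substituting $Z=(r-v)/\beta$ gives both displayed claims. For the price, take $\beta=2\varepsilon/K$ and use (3) and $\mathrm{Var}[r]\le1/4$.

**(3) Existence.** Let $W(u)=\frac12\log\mathbb E_q[e^{2r/\beta}\mid u]$ and $m'_a=W(ua)-W(u)$. Define $p(a\mid u)\propto q(a\mid u)e^{\psi(m'_a)}$. Then $\mathbb E_a[m'_a]$ is proportional to $\sum_aq(a\mid u)(e^{2m'_a}-1)=0$. Uniqueness of $c$ gives $m_a=m'_a$. Hence $Z(y)=r(y)/\beta-W(\varnothing)$, and $p$ is stationary. ∎

*Proof of (ii).* See Appendix C. The only property of the estimator that we use is a consequence of monotonicity and Theorem 2(i):

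$$V(ua)-V(u)\le\beta\log\frac{p(a\mid u)}{q(a\mid u)}.\tag{6}$$

When the reward depends weakly on each of many tokens, (6) nearly determines the policy. On such a task, the coefficient that raises the success probability from $e^{-k}$ to $1/2$ spends about $k^2/8$ nats. Conditioning on success would cost only $k$. ∎

## 5 An Order-Optimal Non-Negative Estimator

By Theorem 4, a smaller price requires a running estimate that can decrease. Theorem 2 tells us where it should be small. At a stationary policy, $L=(r-v)/\beta+\ell$. So it suffices for $\ell$ to vanish on the string with the largest likelihood ratio. The estimator must achieve this from one transcript, while remaining unbiased.

For an unfinished prefix $u$, let $H(u)$ be the largest log-ratio visible so far:

$$H(u)=\max\{L(u'a):\ u'\text{ is a prefix of }u\text{ (possibly }u\text{) and }q(a\mid u')>0\}.$$

The **drawdown estimator** is defined by $\ell(\varnothing)=0$ and

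$$\ell(ua)=\lambda(u)\,\phi\big(H(u)-L(ua)\big),\qquad \lambda(u)=\frac{\ell(u)+\kappa(u)}{\phi\big(H(u)-L(u)\big)+\kappa(u)},\tag{7}$$

with $0/0=0$. It applies Schulman's function $\phi$ to the distance from the running maximum, and it uses the Rao–Blackwellized term $\kappa$ to restore the mean. The construction is inspired by the martingales of Azéma and Yor (1979), which combine a process with its running maximum.

**Theorem 5.**

*(i) The drawdown estimator is unbiased and non-negative. For every task and $\beta>0$, it has a stationary policy, and every stationary policy satisfies*

$$v\ge J_\beta,\qquad \mathrm{KL}(p\|q)\le\max_y\log\frac{p(y)}{q(y)}\le\max_y\log\frac{p^*_\beta(y)}{q(y)}\le\frac1\beta.$$

*Hence its price is at most $K/\varepsilon$ for all $K,\varepsilon>0$.*

*(ii) Fix $\varepsilon\in(0,1/2)$. For each large $K$, there is a task with at most two tokens before EOS that has the following property. For every non-negative estimator and every $\beta>0$, each stationary policy with $v\ge R(K)-\varepsilon$ has $\mathrm{KL}(p\|q)\ge(1-o(1))K/(4\varepsilon)$.*

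*Proof of (i).* We again proceed in three steps.

**(1) Unbiasedness and non-negativity.** Since $\sum_ap(a\mid u)e^{-L(ua)}=e^{-L(u)}$, we have

$$\sum_ap(a\mid u)\,\phi\big(H(u)-L(ua)\big)=\phi\big(H(u)-L(u)\big)+\kappa(u).\tag{8}$$

We claim that $0\le\ell(u)\le\phi(H(u)-L(u))$ at every unfinished prefix. This holds at $\varnothing$. If it holds at $u$, then $\lambda(u)\in[0,1]$. It then holds at each unfinished $ua$, because $L(ua)\le H(u)\le H(ua)$ and $\phi$ increases on $[0,\infty)$.

Thus $\lambda\in[0,1]$ everywhere, and $\ell\ge0$. Moreover, the numerator of $\lambda$ vanishes whenever the denominator does. So (7) and (8) give (2).

By induction, $\ell$ is also continuous in $p$. At a zero of the denominator, this follows because $\lambda$ is bounded and each term of (8) tends to zero.

**(2) The largest likelihood ratio.** Let $y^*$ maximize $L$ over strings. The likelihood ratio of a prefix is an average of the ratios of its completions, so $H\le L(y^*)$ everywhere. At the prefix just before $y^*$ ends, $H=L(y^*)$. Hence, for every policy,

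$$\ell(y^*)=0.\tag{9}$$

If $p$ is stationary, Theorem 2 gives $v\ge J_\beta$ and

$$L(y^*)=\frac{r(y^*)-v}{\beta}\le\frac{\max r-J_\beta}{\beta}=\max_y\log\frac{p^*_\beta(y)}{q(y)}\le\frac1\beta.$$

For the price, take $\beta=\varepsilon/K$ and use (3).

**(3) Existence.** For a vector $x$ indexed by strings, let $\ell_x$ be the estimator evaluated at the policy $p_x\propto q\,e^x$. The map

$$x\mapsto\min\{r/\beta+\ell_x,\ 1/\beta+1\},$$

taken coordinatewise, is continuous and preserves the cube with coordinates in $[0,1/\beta+1]$. By Brouwer's theorem, it has a fixed point. By (9), the largest coordinate of that point is at most $1/\beta$, so no coordinate is truncated. Thus $p_x\propto q\,e^{r/\beta+\ell_x}$ is stationary. ∎

*Proof of (ii).* Put $s=2\varepsilon(1+1/K)<1$ and $k=(K-\log K)/s$. Under $q$, the first token is A with probability $1/K$ and B otherwise. After A, the string ends with reward $1/2$. After B, one more token decides between rewards $1$ and $0$. The string with reward $1$ has reference probability $e^{-k}$.

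The distribution with mass $s$ on that string and $1-s$ on A has KL at most $sk+\log K=K$. Its reward exceeds $1/2+\varepsilon$. So $v\ge R(K)-\varepsilon$ implies $V(\mathrm B)>v>1/2$.

By Theorem 2(i) and non-negativity, $L(\mathrm B)\ge Z(\mathrm B)>0$. Hence $p(\mathrm B)\ge1-1/K$, and the string with reward $1$ has probability $p(\mathrm B)V(\mathrm B)\ge\frac12(1-1/K)$. By (1),

$$\mathrm{KL}(p\|q)\ge\tfrac12(1-1/K)\,k-\log2=(1-o(1))\frac K{4\varepsilon}.\qquad∎$$

**Training Dynamics.** The drawdown estimator also has a guarantee that does not require convergence. The natural-gradient flow of (4), started at the reference model, is

$$\tfrac{d}{dt}\log p_t(y)=r(y)-v_t-\beta Z_t(y),\qquad p_0=q.\tag{10}$$

**Proposition 6.** *For the drawdown estimator, (10) has a solution for all $t\ge0$. For all $t,K>0$, every solution satisfies*

$$\mathrm{KL}(p_t\|q)\le\frac{1-e^{-\beta t}}\beta,\qquad \bar v_t\ge R(K)-\frac{\beta K}{1-e^{-\beta t}},$$

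*where $\bar v_t$ is the average of $v_s$ over $s\in[0,t]$ with weight proportional to $e^{\beta s}$.*

*Proof.* See Appendix D. ∎

**Complexity Analysis.** Both new estimators use the same forward passes as RB. The drawdown estimator takes $O(|\Sigma|)$ further operations per token. The log-mean estimator additionally inverts $\psi$ and solves one monotone scalar equation per token.

## 6 Conclusion

For tabular policies, differentiating an unbiased KL estimator tilts the stationary policy by the estimate itself. This lets us rank estimators by the models they produce. With bounded rewards, the worst-case price is infinite for k3, exponential for RB, quadratic for the best monotone estimator, and linear for the best non-negative one. For $\varepsilon<1/4$ and large $K$, every non-negative estimator has a higher price than the exact gradient.

## Limitations

We analyze expected updates and tabular policies, and we report no experiments. Sampling noise is not covered, and the drawdown estimator can have large variance away from stationarity. The lower bounds are worst-case, and those in Theorems 3(ii) and 4(ii) use very long strings. A factor of four separates the bounds in Theorem 5. Estimators that combine several samples nonlinearly are outside our model. The lower bounds do not apply to methods that estimate the full gradient without bias, including that of Amini et al. (2025).

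## References

- R. Agarwal, N. Vieillard, Y. Zhou, P. Stanczyk, S. Ramos, M. Geist and O. Bachem. 2024. On-policy distillation of language models: Learning from self-generated mistakes. *ICLR*.
- A. Amini, T. Vieira and R. Cotterell. 2025. Better estimation of the Kullback–Leibler divergence between language models. *NeurIPS*. arXiv:2504.10637.
- K. Asadi and M. L. Littman. 2017. An alternative softmax operator for reinforcement learning. *ICML*.
- J. Azéma and M. Yor. 1979. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*.
- G. Barles and P. E. Souganidis. 1991. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 4.
- J.-B. Grill et al. 2020. Monte-Carlo tree search as regularized policy optimization. *ICML*.
- J. Kleinberg and S. Oren. 2014. Time-inconsistent planning: A computational problem in behavioral economics. *EC*.
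- R. D. McKelvey and T. R. Palfrey. 1998. Quantal response equilibria for extensive form games. *Experimental Economics*, 1.
- L. Ouyang et al. 2022. Training language models to follow instructions with human feedback. *NeurIPS*.
- F. I. Re, S. Ghosh, T. Vieira and R. Cotterell. 2026. Estimating great expectations under autoregressive language models with potentials. arXiv:2610.11399.
- J. Schulman. 2020. Approximating KL divergence. Blog post.
- V. Shah et al. 2025. A comedy of estimators: On KL regularization in RL training of LLMs. arXiv:2512.21852.
- Z. Shao et al. 2024. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.
- Y. Tang and R. Munos. 2025. On a few pitfalls in KL divergence gradient estimation for RL. arXiv:2506.09477.
- J. Yao, R. Wang, H. Bai and T. Zhang. 2026. Future-KL regularized GRPO: Process-level credit assignment from $f$-divergence regularization. arXiv:2601.10201.

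## A Unbiased Estimators

*Proof of Proposition 1.* Fix an unfinished prefix $u$, and modify both models so that they emit EOS with probability one after $u$. Strings that do not begin with $u$ keep their probabilities and transcripts. The strings that begin with $u$ are replaced by a single string, with probability $p(u)$, log-ratio $L(u)$ and estimate $\ell(u)$.

Unbiasedness says that $\mathbb E[L-\ell]=0$ both before and after the modification. Subtracting the two equations gives

$$\mathbb E[Z(Y)\mid Y\text{ begins with }u]=L(u)-\ell(u)=Z(u).$$

So $Z$ is a martingale, and $Z(\varnothing)=\mathbb E[Z(Y)]=0$. This is equivalent to (2), because $\sum_ap(a\mid u)L(ua)=L(u)+\kappa(u)$.

Conversely, summing (2) along the string gives $\mathbb E[\ell(Y)]=\mathbb E\sum_n\kappa(Y_{<n})=\mathrm{KL}(p\|q)$. By (2), a forced EOS leaves the recursion unchanged, so its intermediate values are the running estimates. ∎

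## B Existing Estimators

### B.1 The k3 Estimator

*Proof of Theorem 3(i).* Consider three strings, each a single token followed by a forced EOS. Their rewards are $0$, $3/4$ and $1$. Their reference probabilities are $q_0\ge1/2$, $e^{-K}$ and a small $s>0$. Then $R(K)\ge3/4$.

Both estimators have $Z=1-q/p$ on this task. So a stationary policy satisfies

$$p(y)=\frac{\beta\,q(y)}{\mu-r(y)},\qquad \mu=v+\beta>1.$$

The probability of the middle string is at most its ratio to that of the first string, which is

$$\frac{e^{-K}}{q_0}\cdot\frac{\mu}{\mu-3/4}\le8e^{-K}.$$

The middle string therefore contributes at most $6e^{-K}\le1/8$ to $v$. If $v\ge R(K)-\varepsilon\ge1/4$, the last string has probability at least $1/8$. By (1), $\mathrm{KL}(p\|q)\ge\frac18\log(1/s)-\log2$. Let $s\to0$. ∎

### B.2 The Rao–Blackwellized Estimator

*Proof of Theorem 3(ii).* Write $\Delta_a=V(ua)-V(u)$. Stationarity is equivalent to

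$$\frac{\Delta_a}\beta=\log\frac{p(a\mid u)}{q(a\mid u)}-\kappa(u)\qquad\text{for all }u,a.$$

This says that $p(a\mid u)\propto q(a\mid u)e^{V(ua)/\beta}$, which has a unique solution by backward induction.

**Upper bound.** Since $q(\cdot\mid u)$ sums to one, $\kappa(u)=\log\mathbb E_a[e^{-\Delta_a/\beta}]$. We have $\mathbb E_a[\Delta_a]=0$ and $|\Delta_a|\le1$, and $\phi(x)/x^2$ is increasing. Hence

$$\kappa(u)\le\mathbb E_a[\phi(-\Delta_a/\beta)]\le\phi(1/\beta)\,\mathbb E_a[\Delta_a^2].$$

Summing along the string gives $\mathrm{KL}(p\|q)\le\phi(1/\beta)\mathrm{Var}[r]\le\frac14e^{1/\beta}$. Take $\beta=\varepsilon/K$, and apply Theorem 2(iii) and (3).

**Lower bound.** For large $K$, put

$$\varepsilon'=\varepsilon(1+1/K),\qquad T=\frac{K-\log(8K+8)}{\varepsilon'},\qquad N=\Big\lfloor\frac{e^{T-1}}T\Big\rfloor.$$

The first token is A, B or C, with $q(\mathrm B)=e^{-K}$ and $q(\mathrm A)=q(\mathrm C)\ge1/4$.

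- After A, the string ends with reward $1-\varepsilon'$.
- After B, the string ends with reward $1$. Hence $R(K)=1$.
- After C, the reference model flips up to $N$ fair coins. The first tail ends the string with reward $0$, and $N$ heads give reward $1$.

Let $p$ be stationary with $v\ge1-\varepsilon$, and let $w=V(\mathrm C)$. The all-heads string has probability $p(\mathrm C)w$. Since $w-1+\varepsilon'\le\varepsilon'w$,

$$\varepsilon/K\le v-(1-\varepsilon')\le\varepsilon'\big(p(\mathrm B)+p(\mathrm C)w\big).$$

Thus $p(\mathrm B)+p(\mathrm C)w\ge1/(K+1)$. We claim that $p(\mathrm C)w\ge1/(2K+2)$. This is immediate unless $p(\mathrm B)\ge1/(2K+2)$, so assume the latter.

Because $p(\mathrm B)\le p(\mathrm B)/p(\mathrm A)\le4e^{\varepsilon'/\beta-K}$, we have $1/\beta\ge T\ge2$. As $e^x/x$ increases for $x\ge1$, it follows that $Ne^{1-1/\beta}\le\beta$.

Let $w_j$ be the value with $j$ coins remaining. Then $w_0=1$ and

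$$w_{j+1}=\frac{w_j}{1+e^{-w_j/\beta}}\ge w_j-e^{-w_j/\beta}.$$

By induction, $w_j\ge1-je^{1-1/\beta}\ge1-\beta$ for all $j\le N$. Therefore $w\ge1/2$ and $p(\mathrm C)/p(\mathrm B)\ge e^{K-1}/4$. This gives $p(\mathrm C)w\ge p(\mathrm B)$, which proves the claim.

The all-heads string has reference probability at most $2^{-N}$. By (1),

$$\mathrm{KL}(p\|q)\ge\frac{N\log2}{2K+2}-\log2=\exp\big((1-o(1))K/\varepsilon\big).\qquad∎$$

## C The Lower Bound for Monotone Estimators

We first analyze a task in which each token has little influence on the reward. We then combine two such tasks to handle all coefficients at once.

For $b\in(0,1]$ and $k>0$, a **$(b,k)$-block** consists of $N$ tokens in $\{+1,-1\}$, independent and uniform under $q$, followed by EOS. Let $S$ be their sum, and let $z$ be the point at which the standard Gaussian upper tail equals $e^{-k}$. The reward is

$$r=b\,\min\Big\{1,\ \max\Big\{0,\ \frac{S-z\sqrt N}{N^{3/8}}\Big\}\Big\}.$$

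By the central limit theorem, both $q(r>0)$ and $q(r=b)$ tend to $e^{-k}$ as $N\to\infty$. Define

$$f_\tau(b,k)=\tau\log\big(1+e^{-k}(e^{b/\tau}-1)\big).$$

**Lemma 7.** *Fix $b$, $k$ and $\beta_0>0$. Let $\beta\ge\beta_0$ and $\tau=\beta/2$. Let $p$ be a policy on the block that satisfies (6) at every prefix, and let $w$ be its expected reward. As $N\to\infty$, uniformly in $\beta$ and $p$,*

$$w=f_\tau(b,k)+o(1),\qquad \mathrm{KL}(p\|q)\ge\frac{w(b-w)}{8\tau^2}-o(1).$$

*Proof.* We compare $U=V/\beta$ with $W(u)=\frac12\log\mathbb E_q[e^{2r/\beta}\mid u]$, in the manner of convergence proofs for monotone schemes (Barles and Souganidis, 1991).

**(1) One token.** At a prefix $u$ of length less than $N$, write

$$p(\pm1\mid u)=\frac{1\pm h}2,\qquad U(u\pm)=\bar U\pm d,\qquad W(u\pm)=\bar W\pm D,$$

where $u\pm$ are the two extensions of $u$. Then $U(u)=\bar U+hd$ and $W(u)=\bar W+\frac12\log\cosh2D$. Condition (6) reads

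$$(1-h)d\le\log(1+h),\qquad -(1+h)d\le\log(1-h).$$

Using $\log(1+x)\le x$ gives the first inequality below. Using $|d|\le1/(2\beta_0)$ gives the second:

$$|d-h|\le hd,\qquad |h|\le1-\alpha,\qquad\text{where }\alpha=e^{-1/\beta_0}.\tag{11}$$

Changing one token changes $r$ by at most $2N^{-3/8}$, so $|D|\le\gamma:=N^{-3/8}/\beta$. Take $N$ large enough that $\gamma\le\alpha/4$ for all $\beta\ge\beta_0$. We claim that

$$\big|hd-\tfrac12\log\cosh2D\big|\le|d-D|+17\gamma^3/\alpha^3.\tag{12}$$

Since $|D^2-\frac12\log\cosh2D|\le D^4\le\gamma^3$, it suffices to bound $|hd-D^2|$ by $|d-D|+16\gamma^3/\alpha^3$.

- If $|d|\ge2\gamma/\alpha$, then $|hd-D^2|\le(1-\alpha)|d|+\gamma^2\le|d|-\gamma\le|d-D|$.
- If $|d|<2\gamma/\alpha\le1/2$, then (11) gives $|h|\le2|d|$, and hence $|hd-d^2|\le2|d|^3\le16\gamma^3/\alpha^3$. Also $|d^2-D^2|\le|d-D|$, because $|d|+|D|\le1$.

**(2) The reward.** Let $E=U-W$. Since $|\bar U-\bar W|+|d-D|=\max_\pm|E(u\pm)|$, inequality (12) gives

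$$|E(u)|\le\max_\pm|E(u\pm)|+17\gamma^3/\alpha^3.$$

After $N$ tokens, $E=0$. Hence $|E|\le17\alpha^{-3}\beta^{-3}N^{-1/8}$ at every prefix. In particular, $w=\tau\log\mathbb E_q[e^{r/\tau}]+o(1)$.

This last expression lies between the values of $\sigma\mapsto\tau\log(1+\sigma(e^{b/\tau}-1))$ at $\sigma=q(r=b)$ and $\sigma=q(r>0)$. That function has derivative at most $e^{2/\beta_0}$, which proves the first claim.

**(3) The divergence.** By step (2), $|d|\le\gamma+\max|E|=o(1)$ at every prefix. Pinsker's inequality and (11) give

$$\kappa(u)\ge\frac{h^2}2\ge\frac{d^2}{2(1+|d|)^2}.$$

The conditional variance of the next increment of $V$ is at most $\beta^2d^2$. Summing along the string gives $\mathrm{KL}(p\|q)\ge(1-o(1))\mathrm{Var}[r]/(8\tau^2)$. Moreover,

$$\mathrm{Var}[r]=w(b-w)-\mathbb E[r(b-r)]\ge w(b-w)-p(0<r<b).$$

If $\mathrm{KL}(p\|q)\ge1/(8\beta_0^2)$, the second claim is trivial. Otherwise, (1) and $q(0<r<b)\to0$ show that $p(0<r<b)=o(1)$, and the claim follows. ∎

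*Proof of Theorem 4(ii).* Fix $\eta>0$ such that $\rho:=2\varepsilon+4\eta<1$. Put $k=K/\rho$ and $\beta_0=\eta/(2K^3)$. From now on, asymptotic notation refers to $K\to\infty$ with $\varepsilon$ and $\eta$ fixed.

The first token is A, B or C, with $q(\mathrm C)=e^{-K^3}$ and $q(\mathrm A)=q(\mathrm B)\ge1/3$.

- A is followed by a $(\frac12+\varepsilon,\,K-2)$-block.
- B is followed by a $(1-\eta,\,k)$-block.
- After C, the string ends with reward $1$.

Choose $N$ so large that the errors in Lemma 7 are at most $\beta_0$ for both blocks, and the strings with full reward in block A have total reference probability at least $e^{-K}$. Conditioning on those strings shows that $R(K)\ge\frac12+\varepsilon$.

Let $p$ be stationary for a monotone estimator and some $\beta$, with $v\ge R(K)-\varepsilon\ge1/2$. We may assume $\mathrm{KL}(p\|q)\le K^2/\varepsilon^2$, since otherwise we are done.

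**(1) The coefficient is not too small.** By (1), $p(\mathrm C)=o(1)$. All other strings have reward at most $1-\eta$, so $v\le1-\eta/2$. Theorem 2(iii) gives $v\ge J_\beta\ge1-\beta K^3$. Hence $\beta\ge\beta_0$, and Lemma 7 applies to the conditional policy on each block.

**(2) The coefficient is not too large.** We have $\max\{V(\mathrm A),V(\mathrm B)\}\ge\frac12-o(1)$. Since $f_\tau(b,k')\le e^{1/\tau-k'}$ for every $k'$, this forces $\tau\le2/K$.

Also, $f_\tau(b,k')$ lies within $\tau\log2$ of $\max\{0,b-\tau k'\}$, and $\beta_0\le2\tau$. With $x=\tau k$, we obtain

$$V(\mathrm A)=\max\{0,\tfrac12+\varepsilon-\rho x\}+O(\tau),\qquad V(\mathrm B)=\max\{0,1-\eta-x\}+O(\tau).$$

Therefore $x\le\max\{\varepsilon/\rho,\ \frac12-\eta\}+o(1)$. In particular, $x\le1/2$ for large $K$.

**(3) The policy chooses B.** For $x\le1/2$, we have $1-\eta-x\ge\frac12-\eta\ge\eta$, and

$$(1-\eta-x)-(\tfrac12+\varepsilon-\rho x)\ge\tfrac\rho2-\varepsilon-\eta=\eta.$$

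Thus $V(\mathrm B)-V(\mathrm A)\ge\eta-o(1)$. Applying (6) to the first token gives

$$p(\mathrm A)\big(V(\mathrm B)-V(\mathrm A)\big)-p(\mathrm C)\le V(\mathrm B)-v\le\beta\log3=o(1).$$

Hence $p(\mathrm B)=1-o(1)$.

**(4) The cost of B.** By step (2), $V(\mathrm B)\ge\frac12-\eta-o(1)$, $\;1-\eta-V(\mathrm B)=\tau(k-O(1))$, and $\tau\le1/(2k)$. The chain rule and Lemma 7 give

$$\mathrm{KL}(p\|q)\ge\big(\tfrac12-\eta-o(1)\big)\frac k{8\tau}\ge\big(1-2\eta-o(1)\big)\frac{K^2}{8(2\varepsilon+4\eta)^2}.$$

Neither the task nor the error terms depend on the estimator or on $\beta$. Letting $\eta$ tend to zero sufficiently slowly with $K$ completes the proof. ∎

## D Training Dynamics

*Proof of Proposition 6.* The flow is $\dot L=r-v-\beta L+\beta\ell$, with $L_0=0$. Its right side is continuous and has mean zero under $p_t$. By Peano's theorem, local solutions exist within the set of policies.

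The function $\Lambda_t=\max_yL_t(y)$ is locally Lipschitz. At almost every $t$, its derivative equals that of a maximizing coordinate. By (9), $\dot\Lambda\le1-\beta\Lambda$. Hence

$$\mathrm{KL}(p_t\|q)\le\Lambda_t\le\frac{1-e^{-\beta t}}\beta.$$

Non-negativity gives $\dot L\ge-1-\beta L$, so $L_t\ge-1/\beta$. Solutions therefore stay in a compact set of policies and extend to all times.

Let $\pi$ attain $R(K)$, and put $F(t)=\mathbb E_\pi[L_t]$. Then $F(0)=0$ and

$$F(t)=\mathrm{KL}(\pi\|q)-\mathrm{KL}(\pi\|p_t)\le K.$$

Since $\ell\ge0$, we have $\dot F\ge R(K)-v_t-\beta F$. Integrating gives

$$\int_0^te^{-\beta(t-s)}\big(R(K)-v_s\big)\,ds\le F(t)\le K.$$

Dividing by $\int_0^te^{-\beta(t-s)}ds=(1-e^{-\beta t})/\beta$ gives the bound on $\bar v_t$. ∎
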